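# EXACT SIMULATION OF STOCHASTIC EQUATIONS WITH MEMORY AT LINEAR COST

Claude

*Autonomous unpublished manuscript*

We give a rejection-free algorithm that draws *exactly* from the finite-dimensional distributions of a large class of non-Markov equations with additive Gaussian noise and bounded drift. The drift is used only to choose finitely many signs. For delay equations, self-interacting diffusions and the stochastic heat equation, with merely measurable drift, the expected number of drift evaluations is linear in the size of the domain, and this order is optimal. For Hölder drifts, arbitrary memory kernels cost only a further logarithmic factor.

**1. Introduction.** Exact simulation of diffusions over long periods rests on the Markov property: one samples a short piece of path, keeps its endpoint and starts afresh. The purpose of this paper is to show that neither exactness nor linear cost requires this property.

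Two examples will guide us. Let $B$ be a Brownian motion, $\dot W$ a space-time white noise and $F$ a measurable function with $|F|\le K$. The first example is

$$dX_t=F(t,X_{\tau_1(t)},\dots,X_{\tau_r(t)})\,dt+dB_t,\qquad 0\le t\le T, \tag{1}$$

where the times $\tau_i(t)\in[0,t]$ are arbitrary. The second, on a circle of circumference $L$, is

$$\partial_tu=\tfrac12\partial_x^2u+F(t,x,u)+\dot W,\qquad 0\le t\le T. \tag{2}$$

In neither case can the past be summarized by finitely many numbers.

Beskos and Roberts [5] simulate a class of scalar diffusions exactly, by rejection on path space, at a cost linear in $T$. They close by suggesting that non-Markov processes which are absolutely continuous with respect to suitable martingales can be treated likewise. Their method, however, needs Itô's formula to remove the stochastic integral from the Girsanov density, and this step is already unavailable for $\int F(X_{t-1})\,dX_t$.

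Later work relaxed their boundedness assumptions [4, 9] and reached general multivariate diffusions, at infinite expected cost [7]. Recently Blanchet, Jin and Liu [6] obtained the optimal expected work, of order $T+k$ for $k$ observations, for uniformly elliptic diffusions with $C^1_b$ coefficients. See also [8] for Langevin dynamics. All these algorithms concern finite-dimensional Markov processes. Unbiased estimators with signed weights [3, 13] allow some path dependence, namely on finitely many fixed dates [13], but do not produce samples. For (1) and (2) the standard practice is discretization; see [2] for recent results on (2).

Our Sweep Algorithm returns an exact draw of the solution at $k$ prescribed points. Write $|D|=T$ for (1), and $|D|=LT$ and $r=1$ for (2). The expected number of evaluations of $F$ is at most an absolute constant times

$$rK^2|D|+K\sqrt{k|D|}.$$

For (1) with $r$ fixed neither term can be improved, and the total arithmetic work is nearly linear. The linear growth is also unavoidable for (2). When $F$ is Hölder continuous, the drift may depend on *arbitrary* square-integrable linear functionals of the past, at the price of a logarithm. This covers, for instance, Volterra and wave equations.

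The method withholds part of the variance of the noise and returns it in finitely many random kicks, whose signs carry the drift. A backward sweep locates the kicks and the past values they depend on, and a forward sweep chooses the signs. Several ingredients are borrowed. The order of the sweeps is that of perfect simulation for chains with long memory [10]. The Hermite polynomials of Section 2 occur as signed weights in [13], whereas here they are combined into a probability density. The telescoping of log-determinants behind our cost bounds comes from stochastic regression [14, 1].

Section 2 introduces the law of a kick, and Section 3 the algorithm. Section 4 bounds its cost in general, and Section 5 treats the three main classes of equations. Lower bounds are in Section 6 and closing remarks in Section 7.

**2. A general perturbation of the Gaussian law.** Let $\varphi$ be the standard normal density. A first-order shift of its mean gives $(1+\varepsilon w)\varphi(w)$, which takes negative values. Positivity can be restored by raising the variance at the same time.

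PROPOSITION 1 (Kicks). *Let $\eta,\gamma,K>0$, $|\beta|\le K$ and*

$$\lambda\ge\frac{\eta}{2\gamma^2}+\frac{K^2}{2\eta}. \tag{3}$$

*Then*

$$q(w)=\Big\{1+\frac1\lambda\Big(\frac{\beta w}{\gamma}+\frac{\eta(w^2-1)}{2\gamma^2}\Big)\Big\}\varphi(w) \tag{4}$$

*is a probability density and, for $\zeta\in\mathbf R$,*

$$\lambda\int e^{i\zeta\gamma w}q(w)\,dw=e^{-\gamma^2\zeta^2/2}\big(\lambda+i\beta\zeta-\tfrac12\eta\zeta^2\big). \tag{5}$$

PROOF. By (3), $\lambda$ times the expression in braces is at least $\frac\eta2(|w|/\gamma-K/\eta)^2\ge0$. Since $w\varphi=-\varphi'$ and $(w^2-1)\varphi=\varphi''$, integration by parts gives (5). Taking $\zeta=0$ shows that $q$ has mass one. □

Sampling from $q$ is immediate. Put $A=\eta/(2\gamma^2)$. Draw $w^2$ from $\chi^2_3$ with probability $A/\lambda$, and from $\chi^2_1$ otherwise. Then make $w$ positive with probability

$$\frac12+\frac{\beta|w|}{2\gamma(Aw^2+\lambda-A)}.$$

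Only the sign involves $\beta$. Moreover, $q$ is affine in $\beta$, so a bounded unbiased estimate of $\beta$ serves as well as $\beta$ itself.

**3. The Sweep Algorithm.**

3.1. *Equations with memory.* Let $(S,m)$ be a $\sigma$-finite standard Borel space. Let $D\subseteq[0,T]\times S$ have finite measure $|D|$ under $dz=dt\,m(dy)$. We write $t(z)$ for the time coordinate of $z$, and $D(s,t)=\{z\in D:s<t(z)<t\}$. Let $W$ be a white noise on $D$ with respect to some filtration [16]. We consider

$$X(g)=W(g)+\int_Dg(z)b(z)\,dz,\qquad g\in L^2(D), \tag{6}$$

with $b$ predictable. The target is $X(f)=(X(f_1),\dots,X(f_k))$, for given $f_1,\dots,f_k\in L^2(D)$.

A *probe* at $z$ is a pair $(h,\sigma)$, where $\sigma\ge0$ and $h$ is a list of $r$ functions in $L^2(D)$ that vanish at all times $\ge t(z)$. It represents a reading of $X(h)$ with independent Gaussian errors of variance $\sigma^2$. All data below are assumed jointly measurable.

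CONDITION 1. There are probability laws $\nu(z,d\omega)$, probes $(h_{z,\omega},\sigma_{z,\omega})$ at $z$ and a function $\beta$ with $|\beta|\le K$ such that, for almost every $z$, almost surely,

$$b(z)=\iint\beta\big(z,\omega,X(h_{z,\omega})+\sigma_{z,\omega}\xi\big)\,\mathcal N(0,I_r)(d\xi)\,\nu(z,d\omega).$$

The drift is then a bounded nonanticipating functional of $X$, so by Girsanov's theorem (6) has a weak solution, unique in law.

For (1), $S$ is a single point and $X_t=X(1_{[0,t)})$. For (2), $S$ is the circle and

$$u(t,x)=p_t*u_0(x)+X(G_{t,x}),\qquad G_{t,x}(s,y)=p_{t-s}(x-y)1_{\{s<t\}},$$

where $p$ is the periodic heat kernel. The known term $p_t*u_0$ is absorbed in $\beta$. In both examples $\sigma=0$. The mark $\omega$ permits averages over the past, and noisy probes will be needed in Section 5.3.

3.2. *Constructing the Sweep Algorithm.* The state of the backward sweep is a triple $(t,V,C)$. Here $V=(g_1,\dots,g_n)$ is a list of functions and $C$ is a positive semidefinite $n\times n$ matrix. We write $v(z)$ for the column vector $(g_1(z),\dots,g_n(z))^{\top}$ and $\preceq$ for the semidefinite order. The state stands for the task of sampling from

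$$\mu_{t,V,C}=\mathrm{Law}\big(X(V1_{D(0,t)})\big)*\mathcal N(0,C). \tag{7}$$

At $(T,f,0)$ this is our problem, and at $t=0$ it is trivial.

As time decreases, we add to $C$ all but a fraction $\eta$ of the covariance of the noise that has been passed:

$$C_s=C+\int_{D(s,t)}(1-\eta(z))\,v(z)v(z)^{\top}dz,\qquad 0\le s\le t. \tag{8}$$

A *tuning* is a measurable rule which, given the sweep so far, supplies functions $\eta,\gamma,\lambda$ on $D(0,t)$, with $0<\eta\le1$ and $\lambda$ integrable. At almost every $z$ we require that either $v(z)=0$ and $\lambda(z)=0$, or $\gamma(z)>0$, inequality (3) holds and

$$\gamma(z)^2v(z)v(z)^{\top}\preceq C_{t(z)}. \tag{9}$$

Thus a kick may only use variance that has already been collected.

SWEEP ALGORITHM

1. SET $(t,V,C)=(T,f,0)$ AND $N=0$.
2. OBTAIN $\eta,\gamma,\lambda$. DRAW THE LATEST POINT $z$ OF A POISSON PROCESS OF INTENSITY $\lambda$ ON $D(0,t)$. IF THERE IS NONE, SET $(t,C)=(0,C_0)$ AND GO TO 5.
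3. SET $N=N+1$. DRAW $\omega\sim\nu(z,\cdot)$. STORE $z,\omega,v(z),\eta(z),\gamma(z),\lambda(z)$ UNDER THE INDEX $N$.
4. SET $C=\big(C_{t(z)}-\gamma_N^2v_Nv_N^{\top}\big)\oplus\sigma_{z,\omega}^2I_r$, $\;V=(V,h_{z,\omega})$ AND $t=t(z)$. GO TO 2.
5. DRAW $x\sim\mathcal N(0,C)$.
6. FOR $j=N,\dots,1$: WRITE $x=(x',x'')$ WITH $x''\in\mathbf R^r$; DRAW $w_j$ FROM (4) WITH PARAMETERS $\eta_j,\gamma_j,\lambda_j$ AND $\beta(z_j,\omega_j,x'')$; SET $x=x'+\gamma_jw_jv_j$.
7. OUTPUT $x\in\mathbf R^k$.

We call each execution of step 2, together with the ensuing update, a *round*. The function $\beta$ is evaluated exactly $N$ times.

THEOREM 1. *Assume Condition 1. For any tuning under which $N<\infty$ almost surely, the output of the Sweep Algorithm has the law of $X(f)$.*

The proof is given in the Appendix.

3.3. *A factorization for the law of $X(f)$.* Let $Z$ consist of the first $k$ coordinates of the Gaussian vector of step 5. Theorem 1 says that

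$$X(f)\stackrel d=Z+\sum_{j=1}^N\operatorname{sign}(w_j)\,|w_j|\,\gamma_jf(z_j). \tag{10}$$

Everything on the right except the $N$ signs can be generated before $\beta$ is known. One backward sweep therefore serves all drifts with the same bound and the same probes, for example a whole parametric family.

**4. Efficiency of the Sweep Algorithm.** Every kick lengthens the list $V$, and a longer list calls for more kicks. We must show that this feedback produces neither an explosion nor exponential growth.

We measure cost by $N$, the number of random points, as in [5]. The remaining work does not involve $\beta$. It consists of $N+1$ rounds, each requiring integrals of known functions, one Poisson point of known intensity, one mark, and linear algebra in dimension at most $k+rN$. We regard these operations as exact. In Section 5.1 they are elementary, and there we count them too.

Put $N_j=\min(N,j)$. Let $\Lambda_j$ be the integral of $\lambda$ over the region passed during the first $j$ rounds.

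PROPOSITION 2. *For any tuning, $\mathrm E[N_j]=\mathrm E[\Lambda_j]$. If $\Lambda_j\le(\bar N+N_j)/2$ for all $j$ and some constant $\bar N$, then*

$$\mathrm E[N]\le\bar N,\qquad \mathrm P[N\ge3\bar N+6x]\le e^{-x},\quad x\ge0. \tag{11}$$

PROOF. A round of total intensity $c$ passes intensity $\min(E,c)$ and finds a point when $E<c$, where $E$ is a fresh unit exponential variable. We have

$$\mathrm P[E<c]=\mathrm E[\min(E,c)],\qquad \mathrm E\big[2^{1\{E<c\}}e^{-\min(E,c)}\big]=1.$$

Successive conditioning gives $\mathrm E[N_j]=\mathrm E[\Lambda_j]$ and $\mathrm E[2^{N_j}e^{-\Lambda_j}]=1$. Under the hypothesis it follows that $\mathrm E[N_j]\le\bar N$ and, since $\log2-\frac12>\frac16$, that $\mathrm E[e^{N_j/6}]\le e^{\bar N/2}$. Let $j\to\infty$ and apply Markov's inequality. □

For a positive semidefinite matrix $A$ define, with $0/0=0$,

$$|v|_A^2=\sup_\zeta\frac{(\zeta\cdot v)^2}{\zeta^{\top}A\zeta}=\lim_{\varepsilon\downarrow0}v^{\top}(A+\varepsilon I)^{-1}v.$$

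The limit is increasing, and $vv^{\top}\preceq|v|_A^2A$ when it is finite. Give each member $g_i$ of a list $V$ the error variance $\sigma_i^2$ of its probe, with $\sigma_i=0$ for the targets. Set

$$\Sigma_s=\operatorname{diag}(\sigma_i^2)+\int_{D(s,T)}vv^{\top}dz,\qquad\theta_V(z)=|v(z)|_{\Sigma_{t(z)}},\qquad J(V)=\int_D\theta_V(z)\,dz.$$

For exact probes, $\theta_V(z)$ is the largest value of $|g(z)|$ among linear combinations $g$ of $V$ whose $L^2$ norm after time $t(z)$ is at most one. It measures how visible an impulse at $z$ remains through the later noise. Lengthening $V$ can only increase $\theta_V$.

CONDITION 2. There are finite constants $J_0,\bar\ell$ and weights $\ell(z,\omega)\ge0$, with $\int\ell(z,\omega)\,\nu(z,d\omega)\le\bar\ell$ for all $z$, such that every list $V$ made of $f$ and finitely many probes, indexed by $(z_j,\omega_j)$, satisfies

$$J(V)\le J_0+\Big(|D|\sum_j\ell(z_j,\omega_j)\Big)^{1/2}.$$

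This condition does not involve $\beta$. The *standard tuning* is

$$\eta=\min\Big\{\frac13,\frac K{\theta_V}\Big\},\qquad\frac1{\gamma^{2}}=2|v|^2_{C_{t(z)}},\qquad\lambda=\eta\,|v|^2_{C_{t(z)}}+\frac{K^2}{2\eta}, \tag{12}$$

except that $\lambda=0$ where $v=0$. Each kick then takes half of the variance available in its direction.

THEOREM 2. *Under Conditions 1 and 2, (12) is a tuning, the Sweep Algorithm returns an exact draw of $X(f)$, and*

$$\mathrm E[N]\le\bar N:=(3+14\bar\ell)K^2|D|+4KJ_0.$$

*If $\ell\le\bar\ell$ everywhere, the tail bound in (11) also holds.*

The proof is given in the Appendix.

**5. Applying the Sweep Algorithm.**

5.1. *Delay equations and self-interacting diffusions.* Consider the following extension of (1):

$$dX_t=\Big\{\int F(t,\omega,X_{\tau_1},\dots,X_{\tau_r})\,\nu(t,d\omega)\Big\}dt+dB_t,\qquad X_0=0, \tag{13}$$

where $\tau_i=\tau_i(t,\omega)\in[0,t]$ and $F$ is measurable with $|F|\le K$. A known initial segment can be absorbed in $F$. Examples of such drifts are $\sin(X_{t-1})$, $\operatorname{sign}(X_{t/2}-X_t)$ and $t^{-1}\int_0^t\psi(X_t-X_s)\,ds$ for bounded $\psi$.

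Here a special tuning dispenses with matrices. For $\delta>0$ put

$$\eta(\delta)=\min\{\tfrac13,K\sqrt\delta\},\qquad\gamma(\delta)^2=\int_0^\delta(1-\eta(s))\,ds,\qquad\lambda(\delta)=\frac{5K}{4\sqrt\delta}+\frac{3K^2}2. \tag{14}$$

Let $0<t_1<\dots<t_k=T$ be the required times.

SWEEP ALGORITHM FOR (13)

1. START WITH THE GRID $\{0,t_1,\dots,t_k\}$ AND $t=T$.
2. LET $t^-$ BE THE LARGEST GRID TIME BELOW $t$. DRAW UNIT EXPONENTIALS $E_1,E_2$ AND SET $\delta=\min\{4E_1^2/25,\;2E_2/3\}/K^2$.
3. IF $\delta\ge t-t^-$, CALL THE CELL $[t^-,t]$ PLAIN AND SET $t=t^-$. OTHERWISE CALL $[t-\delta,t]$ ACTIVE, SET $t=t-\delta$, DRAW $\omega\sim\nu(t,\cdot)$ AND ADD $t,\tau_1,\dots,\tau_r$ TO THE GRID.
4. IF $t>0$ GO TO 2.
5. SET $x_0=0$ AND CROSS THE CELLS $[t,t+\delta]$ FROM LEFT TO RIGHT, SETTING $x_{t+\delta}=x_t+\gamma(\delta)w$. ON A PLAIN CELL DRAW $w\sim\mathcal N(0,1)$. ON AN ACTIVE CELL DRAW $w$ FROM (4), WITH (14) AND $\beta=F(t,\omega,x_{\tau_1},\dots,x_{\tau_r})$.
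6. OUTPUT $x_{t_1},\dots,x_{t_k}$.

Step 5 resembles an Euler scheme on a random grid. The values at the added grid times are auxiliary, and we make no claim about their law.

THEOREM 3. *The output has the law of $(X_{t_1},\dots,X_{t_k})$. The number $N$ of evaluations of $F$ satisfies (11) with*

$$\bar N=(10+7r)K^2T+5K\sqrt{kT}.$$

*For fixed $r$, the expected total number of arithmetic operations, comparisons, square roots and random draws is $O(n\log n)$, where $n=1+k+K^2T$.*

The proof is given in the Appendix.

5.2. *The stochastic heat equation.* We allow the reaction term in (2) to depend on the values of $u$ at $r$ prescribed points, anywhere on the circle and at present or past times. As in (13), it may also be an average of such terms.

THEOREM 4. *Let $F$ be measurable with $|F|\le K$. For any $k$ points of the space-time domain, the standard tuning gives an exact draw of the joint values of $u$. The number of evaluations of $F$ satisfies (11) with*

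$$\bar N=c\big(rK^2LT+K\sqrt{kLT}\big),$$

*where $c$ is an absolute constant.*

The proof is given in the Appendix. The bound does not depend on the distances between the points.

5.3. *Arbitrary memory kernels.* Theorems 3 and 4 exploit the shape of the probes. A little continuity in the drift makes their shape irrelevant. Let

$$b(z)=\int F\big(z,\omega,X(h_{z,\omega})\big)\,\nu(z,d\omega), \tag{15}$$

where $h_{z,\omega}$ consists of any $r$ functions that vanish from time $t(z)$ on and have $L^2$ norm at most $R$.

THEOREM 5. *Suppose that, for some $0<\alpha\le1$,*

$$|F|\le K_0,\qquad|F(z,\omega,x)-F(z,\omega,x')|\le K_0|x-x'|^\alpha.$$

*If $J(f)<\infty$, then $X(f)$ can be drawn exactly with an expected number of evaluations of $F$ at most*

$$c_\alpha\big\{rK_0^2|D|\log(2+rR^2)+K_0J(f)\big\},$$

*where $c_\alpha$ depends on $\alpha$ alone.*

The proof is given in the Appendix. The assumption $J(f)<\infty$ concerns only the targets. We verify it in two cases, with $F$ bounded and Hölder continuous.

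For the Volterra equation

$$Y_t=\int_0^t(t-s)^{H-1/2}\{F(Y_s)\,ds+dB_s\},\qquad H>0,$$

the target $Y_T$ has $\theta_f(s)^2=2H/(T-s)$, so $J(f)=\sqrt{8HT}$. The cost is $O(T\log T)$ as $T\to\infty$.

For the wave equation $\partial_t^2u=\partial_x^2u+F(u)+\dot W$ on the whole line, the kernel at $(t,x)$ is $\frac12 1_{\{|y-x|<t-s\}}$. Take for $D$ the union of the backward light cones of the targets. The target $u(T,x)$ has $\theta_f=1/(T-s)$ on its cone, so $J(f)=2T$ and $|D|=T^2$. The cost is $O(T^2\log T)$.

In both cases $J(f)<\infty$ for any finite set of distinct points, with times $t_i>0$. To see this, let $\Gamma_s$ be the Gram matrix of the functions $f_i1_{D(s,T)}$ with $t_i>s$, each normalized in $L^2$. These functions are linearly independent, as one sees by looking near the latest point with a nonzero coefficient. So $\Gamma_s$ is nonsingular, and it is continuous on each half-open interval between consecutive times. As $s\uparrow t_i$, the functions ending at $t_i$ have disjoint supports of vanishing measure, so $\Gamma_s\to I\oplus\Gamma_{t_i}$. The least eigenvalue of $\Gamma_s$ is therefore bounded below. Hence $\theta_f\le c\sum_i\theta_{f_i}$, which is integrable.

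**6. Lower bounds for exact simulation.** Consider any randomized algorithm that learns about the drift through point evaluations, possibly chosen adaptively. We ask only that it be exact for every *deterministic* measurable drift $b(z)$ with $|b|\le K$. Each class in Section 5 contains these drifts. Let $N^*$ be the supremum, over such $b$, of the expected number of evaluations.

PROPOSITION 3. *For every nonzero $g$ in the span of $f$,*

$$N^*\ge K^2\|g\|_1^2/\|g\|_2^2.$$

*For (13) with the times $t_i=iT/k$,*

$$N^*\ge\max\big\{K^2T,\;K\sqrt{kT/(2\pi)}\big\}.$$

The proof is given in the Appendix; see [6] for a related bound in the Markov case. Thus, for fixed $r$, Theorem 3 is optimal up to a constant, jointly in $K$, $T$ and $k$.

For the heat equation, $g=G_{T,x}$ has $\|g\|_1=T$ and

$$\|g\|_2^2=\int_0^Tp_{2s}(0)\,ds\le T/L+\sqrt{T/\pi}.$$

When $T\ge L^2$, even the single value $u(T,x)$ therefore requires $N^*\ge K^2LT/2$.

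Some restriction on how the drift reads the past is also necessary. Suppose that the drift is a general nonanticipating functional of the path, which an algorithm may evaluate on piecewise linear paths, paying one unit for each kink.

PROPOSITION 4. *Suppose that an algorithm draws $X_2$ exactly for every such drift that is bounded by one and is $1$-Lipschitz in the supremum norm. Then its expected cost is infinite when the drift is zero.*

The proof is given in the Appendix. Absolute continuity with respect to Wiener measure is thus not enough for exact simulation at finite expected cost.

**7. Extensions and conclusions.** For equations of the form (13), memory changes the worst-case number of drift evaluations by at most a factor of order $r$, however far back it reaches. The same construction handles infinitely many spatial degrees of freedom, at a cost proportional to the volume. Linear terms in an equation can be moved into the kernels, as was done for the Laplacian, so only the nonlinearity needs to be bounded.

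Three limitations remain. First, the noise is additive, so state-dependent coefficients are covered only when a Lamperti transformation leads to a bounded drift. Second, outside Section 5.1 the backward sweep uses integrals that need not have closed forms, and our bounds count rounds rather than the work of quadrature. Third, the targets must be fixed beforehand: unlike the skeleton of [5], the representation (10) cannot be filled in afterwards by Brownian bridges. We do not know whether the factor $r$, or the logarithm in Theorem 5, is necessary.

## APPENDIX

PROOF OF THEOREM 1. Condition on the sweep up to the start of a round, with state $(t,V,C)$. The functions $\eta,\gamma,\lambda$ are then deterministic. Let $\mu$ be the law (7) for this state, and $\mu'$ the law (7) for the random state at the end of the round. If the round finds a point, let $P$ be the corresponding Markov kernel of step 6, from $\mathbf R^{n+r}$ to $\mathbf R^n$. Otherwise let $P$ be the identity. We claim that

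$$\mu=\mathrm E[\mu'P]. \tag{16}$$

Let $X$ be a solution of (6), independent of the algorithm. Fix $\zeta\in\mathbf R^n$ and put

$$\Phi_s=\exp\big\{i\zeta\cdot X(V1_{D(0,s)})-\tfrac12\zeta^{\top}C_s\zeta\big\},\qquad\pi_s=\exp\Big\{-\int_{D(s,t)}\lambda\,dz\Big\}.$$

By (6), $\zeta\cdot X(V1_{D(0,s)})$ is a continuous semimartingale with drift $\int_{D(0,s)}b\,(\zeta\cdot v)\,dz$ and bracket $\int_{D(0,s)}(\zeta\cdot v)^2dz$. Apply Itô's formula to $\pi_s\Phi_s$. The martingale term has mean zero, because $|\pi_s\Phi_s|\le1$. By (8), the change of $C_s$ cancels the fraction $1-\eta$ of the Itô correction. Hence

$$\mathrm E[\Phi_t]=\pi_0e^{-\zeta^{\top}C_0\zeta/2}+\int_{D(0,t)}\pi_{t(z)}\,\mathrm E\Big[\Phi_{t(z)}\big\{\lambda+ib\,(\zeta\cdot v)-\tfrac12\eta(\zeta\cdot v)^2\big\}\Big]dz. \tag{17}$$

The left side is the Fourier transform of $\mu$. The first term on the right is the contribution to $\mathrm E[\mu'P]$ of the event that no point is found.

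The latest Poisson point has density $\pi_{t(z)}\lambda(z)$. Given this point $z$ and its mark $\omega$, the measure $\mu'$ is the law of

$$(x',x'')=\big(X(V1_{D(0,t(z))})+Z',\;X(h_{z,\omega})+\sigma_{z,\omega}\xi\big),$$

where $X$, $Z'\sim\mathcal N(0,C_{t(z)}-\gamma^2vv^{\top})$ and $\xi\sim\mathcal N(0,I_r)$ are independent. Here we have used (9) and the fact that $h_{z,\omega}$ vanishes from time $t(z)$ on.

Apply (5), conditionally on $(x',x'')$, at the argument $\zeta\cdot v$. Its Gaussian factor restores exactly the covariance removed from $Z'$. Since $Z'$ is independent of $(X,x'')$, we obtain

$$\lambda\,\mathrm E\big[e^{i\zeta\cdot(x'+\gamma wv)}\big]=\mathrm E\Big[\Phi_{t(z)}\big\{\lambda+i\beta(z,\omega,x'')(\zeta\cdot v)-\tfrac12\eta(\zeta\cdot v)^2\big\}\Big].$$

By Condition 1, averaging over $\xi$ and $\omega$ replaces $\beta$ by $b(z)$. Multiplying by $\pi_{t(z)}$ and integrating gives the second term of (17), to which points with $v=0$ and $\lambda=0$ contribute nothing. The two probability measures in (16) thus have the same Fourier transform, and the claim follows.

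Let $\mu_j$ be the law (7) after $j$ rounds, and $P_j$ the kernel of round $j$. Once the sweep has ended, keep the state fixed and use identity kernels. Iterating (16) gives

$$\mathrm{Law}(X(f))=\mathrm E[\mu_jP_j\cdots P_1].$$

On $\{N<j\}$, the measure inside the expectation is the conditional law of the output given the backward sweep. The output is therefore within total variation distance $\mathrm P[N\ge j]$ of $X(f)$. Let $j\to\infty$. □

PROOF OF THEOREM 2. For the current list, define

$$M_s=\operatorname{diag}(\sigma_i^2)+\int_{D(s,T)}(1-\eta)vv^{\top}dz,$$

where $\eta(z)$ is the value in force when the sweep passes $z$. Then $M_s\succeq\frac23\Sigma_s$.

Between kicks, $M$ and $C$ receive the same increments. A new probe vanishes on the region already passed, so it appends the same block $\sigma^2I_r$ to both matrices. A kick leaves $M$ unchanged and removes from $C$ a matrix $\gamma^2vv^{\top}\preceq C/2$. By induction, after $j$ kicks,

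$$2^{-j}M_s\preceq C_s\preceq M_s.$$

In particular $|v|_C^2\le\frac32\,2^j\theta_V^2$. From (12),

$$\eta\theta_V^2\le K\theta_V,\qquad\frac{K^2}{2\eta}\le\frac32K^2+\frac12K\theta_V. \tag{18}$$

Since $J(V)<\infty$, the functions in (12) are well defined almost everywhere and $\lambda$ is integrable. Inequalities (3) and (9) hold by construction, so (12) is a tuning.

The factor $2^j$ is far too crude for counting kicks, and we use determinants instead. For $\varepsilon>0$ let

$$\Delta=\log\det(M+\varepsilon I)-\log\det(C+\varepsilon I).$$

This quantity starts at zero, stays nonnegative and is unchanged when a probe is appended. At a kick it increases by

$$-\log\big(1-\gamma^2|v|^2_{C+\varepsilon I}\big)\le\log2.$$

Between kicks, by the formula for the derivative of a log-determinant, it decreases by the integral of

$$(1-\eta)\big(|v|^2_{C+\varepsilon I}-|v|^2_{M+\varepsilon I}\big)\ge0.$$

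The integral of this expression over the region passed in the first $j$ rounds is therefore at most $N_j\log2$. Now use $\eta\le(1-\eta)/2$ and $|v|^2_{M+\varepsilon I}\le\frac32\theta_V^2$, and let $\varepsilon\downarrow0$. Over the same region, monotone convergence gives

$$\int\eta|v|_C^2\,dz\le\frac32\int\eta\theta_V^2\,dz+\frac{\log2}2N_j.$$

Let $V_j$ be the list after $j$ rounds. By (18) and the monotonicity of $\theta_V$ in $V$,

$$\Lambda_j\le\tfrac32K^2|D|+2KJ(V_j)+\tfrac7{20}N_j. \tag{19}$$

Each mark is drawn from $\nu(z_i,\cdot)$ after $z_i$ has been found, so $\mathrm E[\sum_{i\le N_j}\ell(z_i,\omega_i)]\le\bar\ell\,\mathrm E[N_j]$. Condition 2 and Jensen's inequality give

$$\mathrm E[J(V_j)]\le J_0+\big(\bar\ell\,|D|\,\mathrm E[N_j]\big)^{1/2}.$$

For every $x\ge0$,

$$2K(\bar\ell\,|D|\,x)^{1/2}\le\tfrac3{20}x+\tfrac{20}3\bar\ell K^2|D|.$$

Taking expectations in (19) and using Proposition 2, we obtain $\mathrm E[N_j]\le(\bar N+\mathrm E[N_j])/2$. Hence $\mathrm E[N]\le\bar N$, and Theorem 1 applies. If $\ell\le\bar\ell$, the same inequalities give $\Lambda_j\le(\bar N+N_j)/2$ pathwise, and (11) follows. □

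PROOF OF THEOREM 3. In the general algorithm use (14), with $\delta$ the distance from $z$ to the next grid time above it. The list consists of indicators $1_{[0,\tau)}$ with $\tau$ in the grid, so $v$ is constant on each cell. New grid times never split a cell that has been passed.

By induction, $C_s$ is the sum of $\gamma(\delta)^2vv^{\top}$ over the completed plain cells and the part of the current cell passed so far, where $\delta$ is the length in each case. Indeed, a kick removes exactly the last of these terms. This proves (9). Since $\gamma(\delta)^2\ge2\delta/3$,

$$\frac\eta{2\gamma^2}+\frac{K^2}{2\eta}\le\frac{3K}{4\sqrt\delta}+\frac{3K^2}2+\frac K{2\sqrt\delta}=\lambda(\delta),$$

which is (3). Also

$$\int_0^\delta\lambda(s)\,ds=\tfrac52K\sqrt\delta+\tfrac32K^2\delta,$$

so steps 2 and 3 of the special algorithm search for the latest Poisson point, cell by cell.

The final Gaussian vector is obtained by summing independent increments over the plain cells. Each kick adds the increment of one active cell to all coordinates with later times. The kicks are applied in increasing order of time, so every probed value is complete when it is used. The special algorithm is thus an instance of the general one.

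The first $j$ rounds pass at most $k+(r+1)N_j$ cells, of total length at most $T$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\Lambda_j&\le\tfrac52K\sqrt{T\{k+(r+1)N_j\}}+\tfrac32K^2T\\&\le\tfrac52K\sqrt{kT}+\big\{\tfrac32+\tfrac{25}8(r+1)\big\}K^2T+\tfrac12N_j\le\tfrac12(\bar N+N_j).\end{aligned}$$

Proposition 2 and Theorem 1 give the first two assertions. If the grid is stored in a balanced search tree, a run with $n'\le1+k+(r+1)N$ insertions takes $O(n'\log n')$ operations. The tail bound (11) then gives the last assertion. □

PROOF OF THEOREM 4. Let $V$ consist of $n$ kernels $G_{t_i,x_i}$. For $z=(s,y)$ put

$$\rho(z)=\min_{i:\,t_i\ge s}\max\big\{\sqrt{t_i-s},\ \operatorname{dist}(y,x_i)\big\}.$$

If there is no such $i$, then $\theta_V(z)=0$ and we set $\rho(z)=\infty$.

Let $g$ be a linear combination of $V$, extended periodically in space and by zero after $T$. Away from the points $(t_i,x_i)$ and their translates, $g$ is smooth and solves $\partial_sg+\frac12\partial_y^2g=0$. In particular, it does so on $Q=[s,s+\rho^2)\times(y-\rho,y+\rho)$.

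After time reversal, the interior estimate for the heat equation ([12], Section 2.3.3) states that $|g(s,y)|\le c\rho^{-3}\int_Q|g|$, with $c$ absolute. Hence $g(z)^2\le c_0\rho^{-3}\int_Qg^2$, with $c_0$ absolute. The spatial side of $Q$ covers the circle at most $1+2\rho/L$ times, so

$$\theta_V\le\sqrt{c_0}\,(\psi_1+\psi_2),\qquad\psi_1=\rho^{-3/2},\quad\psi_2=\sqrt{2/L}\;\rho^{-1}.$$

The set $\{\rho<a\}$ has measure at most $na^2\min(2a,L)$. It follows that $|\{\psi_i>x\}|\le2n/x^2$ for $i=1,2$, and

$$\int_D\psi_i\,dz\le\int_0^\infty\min\{|D|,2n/x^2\}\,dx=2\sqrt{2n|D|}.$$

Thus $J(V)\le(32c_0n|D|)^{1/2}$. Condition 2 holds with $J_0=(32c_0k|D|)^{1/2}$ and $\ell=\bar\ell=32c_0r$. Apply Theorem 2. □

PROOF OF THEOREM 5. We first rewrite (15) in terms of noisy probes, by choosing at random a term of a telescoping sum, as in [15]. Suppress $(z,\omega)$. For $i\ge0$ let

$$\sigma_i^2=4^{-i}/r,\qquad F_i(x)=\mathrm E[F(x+\sigma_i\xi)],\qquad\xi\sim\mathcal N(0,I_r).$$

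Then $F=F_0+\sum_{i\ge1}(F_i-F_{i-1})$, uniformly. Put $m_\alpha=\mathrm E|\xi|^\alpha\le r^{\alpha/2}$. Let $\xi'$ be independent of $\xi$, with density $|\cdot|^\alpha/m_\alpha$ with respect to $\mathcal N(0,I_r)$. Define $\beta_0=F$ and

$$\beta_i(x)=m_\alpha|\xi'|^{-\alpha}\big\{F(x)-F(x+\sqrt3\,\sigma_i\xi')\big\},\qquad i\ge1.$$

Since $\sigma_{i-1}^2=4\sigma_i^2$, we have $\mathrm E[\beta_i(x+\sigma_i\xi)]=F_i(x)-F_{i-1}(x)$ for $i\ge1$. Also $|\beta_i|\le2K_02^{-i\alpha}$ for all $i\ge0$.

Enlarge the mark to $(\omega,i,\xi')$, where $i$ has probability $a_i=(1-2^{-\alpha})2^{-i\alpha}$. Condition 1 then holds with the probe $(h_{z,\omega},\sigma_i)$, the function $\beta=\beta_i/a_i$ and $K=2K_0/(1-2^{-\alpha})$. One evaluation of $\beta$ takes at most two evaluations of $F$.

We next verify Condition 2. Fix a list $V$, and let $\Sigma^f_s$ be the block of $\Sigma_s$ that belongs to $f$. For $\varepsilon>0$ put

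$$\Psi_s=\log\det(\Sigma_s+\varepsilon I)-\log\det(\Sigma_s^f+\varepsilon I).$$

Write $\theta_\varepsilon=|v|_{\Sigma+\varepsilon I}$ and $\theta'_\varepsilon=|f|_{\Sigma^f+\varepsilon I}$, with the matrices taken at time $t(z)$. Then $\theta_\varepsilon\ge\theta'_\varepsilon$, and differentiation gives

$$\int_D(\theta_\varepsilon^2-\theta_\varepsilon'^{\,2})\,dz=\Psi_0-\Psi_T.$$

With sums running over the probe coordinates, $\Psi_T=\sum\log(\sigma^2+\varepsilon)$. The Hadamard–Fischer inequality gives $\Psi_0\le\sum\log(\sigma^2+\varepsilon+R^2)$. Hence $\Psi_0-\Psi_T\le\sum_j\ell_j$, where a probe of error variance $\sigma^2$ is given the weight $\ell=r\log(1+R^2/\sigma^2)$.

Now $\theta_\varepsilon\le\theta'_\varepsilon+(\theta_\varepsilon^2-\theta_\varepsilon'^{\,2})^{1/2}$. Integrate, apply the Cauchy–Schwarz inequality and let $\varepsilon\downarrow0$ to get

$$J(V)\le J(f)+\Big(|D|\sum_j\ell_j\Big)^{1/2}.$$

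Finally, the mean weight of a probe is

$$r\sum_{i\ge0}a_i\log(1+rR^24^i)\le r\log(1+rR^2)+\frac{r\log4}{2^\alpha-1}.$$

Theorem 2, with $J_0=J(f)$, completes the proof. □

PROOF OF PROPOSITION 3. Assume that $N^*<\infty$. Divide $D$ into $n$ time slabs, on each of which $|g|$ has integral $\|g\|_1/n$. On slab $j$ let $b=Ke_j\operatorname{sign}(g)$, where the $e_j$ are independent signs of mean $\varepsilon\in[0,1)$. Let $\mathrm P_\varepsilon$ be the resulting law of a run of the algorithm.

An evaluation reveals at most one new sign. The chain rule for relative entropy therefore gives

$$\mathrm{KL}(\mathrm P_0\,\|\,\mathrm P_\varepsilon)\le-\tfrac12N^*\log(1-\varepsilon^2).$$

The output determines an exact draw of $X(g)$. As $n\to\infty$, its law under $\mathrm P_\varepsilon$ tends weakly to $\mathcal N(\varepsilon K\|g\|_1,\|g\|_2^2)$. Relative entropy does not increase under measurable maps and is jointly lower semicontinuous, so

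$$\frac{\varepsilon^2K^2\|g\|_1^2}{2\|g\|_2^2}\le-\tfrac12N^*\log(1-\varepsilon^2).$$

Letting $\varepsilon\downarrow0$ proves the first bound. For (13), the choice $g=1$ gives $N^*\ge K^2T$.

For the remaining bound, divide $[0,T]$ into $n$ equal cells, with $n$ a multiple of $k$. Compare the zero drift with the drift equal to $K$ on one cell and zero elsewhere. One observed increment, of variance $T/k$, is shifted by $KT/n$. The total variation distance between the two target laws is thus

$$(1+o(1))\,n^{-1}K\sqrt{kT/(2\pi)}.$$

Two runs with the same random input agree unless that cell is queried. So this distance is at most the probability of querying the cell under the zero drift. Sum over the cells and let $n\to\infty$. □

PROOF OF PROPOSITION 4. We use a distance functional, as in the lower bounds for quadrature in [11]. Let $d_n(x)$ be the supremum distance on $[0,1]$ from $x$ to the piecewise linear paths with at most $n$ kinks, truncated at one. The drift $1_{\{t>1\}}d_n(x)$ is admissible and vanishes on all such paths. Under this drift, $X_2=B_2+d_n(B)$.

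Divide $[0,1]$ into $2n$ equal intervals. A path with at most $n$ kinks is affine on at least $n$ of them. On each of these, its distance from $B$ is at least half the absolute deviation of $B$ from its chord at the midpoint. The $2n$ deviations are independent $\mathcal N(0,1/(8n))$ variables. By the law of large numbers there is a $c>0$ such that $d_n(B)\ge cn^{-1/2}$ with probability tending to one.

Since $B_2-B_1$ is independent of the path on $[0,1]$, for large $n$ we have

$$\mathrm P[X_2>0]-\mathrm P[B_2>0]\ge\varphi(2)\,\mathrm E\big[d_n(B);\,|B_1|\le1\big]\ge c'n^{-1/2}.$$

Runs under this drift and under the zero drift agree until a path with more than $n$ kinks is submitted. Under the zero drift, the cost therefore exceeds $n$ with probability at least $c'n^{-1/2}$. These probabilities are not summable. □
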